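# Counting the Players of Open Games with Agency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many utility-maximising players an open game with finite strategy sets needs in order to reproduce a given selection function, in pure equilibrium and in every context. Allowing rewards in any linear order, we show that this number, whenever it exceeds two, equals a combinatorial *rank*. The rank is additive under the Nash product, provided neither factor is identically empty. For payoffs ranging over the reals, we compute it for every Maskin monotone rule. For Nash equilibrium in an extensive form game, it is the largest number of players who have a choice along one play. For stability against all reward-summing coalitions of $n$ agents, it is $2^n-1$. For subgame perfection it is infinite, in every perfect information tree where two players have a choice.

## 1 Introduction

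A game has an inside and an outside. Inside are players, strategies and rewards. From outside, one sees which moves are played in equilibrium as the payoffs vary. Open games [9] make this distinction formal. The *open games with agency* of Capucci, Ghani, Ledent and Nordvall Forsberg [6] add a flexible account of the inside: by reparametrising an arena, one can merge players, add up their rewards, or make them vote.

Since a reparametrisation can be any lens, quite different sets of players may look the same from outside. Can ten players always be replaced by two, if the arena is designed well enough? Can two unrelated games be run with fewer players together than apart? Can extra players turn Nash equilibrium into subgame perfection? The interaction between selection functions and reparametrisations is left open in [6], as is the treatment of other solution concepts. The companion paper [5] shows that pushforward commutes with the Nash product. This builds new games from old ones, but gives no lower bound on the number of players.

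We answer all three questions in the negative. Throughout, arenas are deterministic, equilibria are pure, strategy sets are finite, and each player maximises a reward in a linear order. Our results are as follows.

- We define the *rank* of a selection function. For $m\ge2$, a selection function can be reproduced by $m$ players exactly when its rank is at most $m$ (Theorem 6).
- Rank is additive under the Nash product of any two selection functions that are not identically empty (Theorem 8).
- A rule that depends only on the ordinal preferences of $n$ agents has rank either at most $2n$ or infinite, and we determine which. We compute the rank of every Maskin monotone rule (Theorem 12), and apply these results to extensive form games (Corollaries 14 and 15).
- With real payoffs, stability against a family of reward-summing coalitions has rank equal to the size of the family (Theorem 16).
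- With only $N$ payoff levels, the $n$ players of a fixed normal form can be replaced by $m$ players, for $2\le m\le n$. If everyone has at least two actions, the optimal number of strategy profiles is $\Theta(N^{n-m})$ (Theorem 17).

Our problem is related to Nash implementation [15], where the agents and their preferences are given and only the game form is designed. A lens also computes the rewards, so the players themselves become part of the design. Segal [17] measures the communication needed to verify a monotone rule, whereas we count the verifiers. For mixed equilibria, Bubelis [3] reduces any number of players to three; our results exclude such a reduction by a lens in the pure setting. Choices from varying menus have also been explained by several rationales [13] or by unobserved players [12]. Here the menu is fixed and the payoffs vary.

Mathematically, rank is a disjunctive, many-variable relative of Ferrers dimension [7]. That $n$-player Nash equilibrium has rank $n$ parallels the fact that a product of $n$ long chains has Boolean dimension $n$. Additivity, however, fails for the classical dimension of posets. See [2] for both facts.

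**Outline of the paper.** Section 2 defines simulations, and Section 3 characterises them by rank. Section 4 proves additivity. Section 5 treats ordinal rules and extensive form games, and Section 6 treats coalitions and finite sets of payoffs. Section 7 concludes.

**Notation.** We write $[N]=\{0,\dots,N-1\}$. A *chain* is a linearly ordered set. We adjoin a least element to a chain when needed, and use it as the value of an empty maximum. Sets of moves, strategies and agents are finite and non-empty. Sets of utilities are non-empty and may be infinite. For $s\in\mathbb R^P$, we write $\operatorname{sgn}s\in\{-,0,+\}^P$ for its vector of signs.

## 2 Selection functions and simulations

**Lenses and selection functions.** We recall the definitions from [5, 6]. A *lens* $L:(X,S)\to(Y,S')$ consists of maps $\mathsf{get}:X\to Y$ and $\mathsf{put}:X\times S'\to S$. A *selection function* $\varepsilon\in\mathsf{Sel}(X,S)$ assigns a subset $\varepsilon(k)\subseteq X$ to each *context* $k:X\to S$. For a chain $R$, the selection function $\operatorname{argmax}^R_X$ returns the points where $k$ is greatest.

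The *pushforward* of $\varepsilon$ along $L$ is
$$(L_*\varepsilon)(k)=\mathsf{get}\big(\varepsilon(k^L)\big),\qquad\text{where } k^L(x)=\mathsf{put}\big(x,k(\mathsf{get}\,x)\big).$$
The *Nash product* of $\varepsilon\in\mathsf{Sel}(X,S)$ and $\eta\in\mathsf{Sel}(Y,S')$ is the selection function on $(X\times Y,S\times S')$ given by
$$(\varepsilon\boxtimes\eta)(k)=\{(x,y)\mid x\in\varepsilon(\pi_1k(-,y)),\ y\in\eta(\pi_2k(x,-))\}.$$

**Simulations.** An open game with agency consists of an arena and a selection function on its strategy profiles and reward vectors. Once a state is fixed, the arena is a lens from profiles and rewards to moves and utilities. Pushing the selection function along this lens gives, in each context, the moves played in equilibrium.

**Definition 1.** An *$m$-player simulation* of $\varepsilon\in\mathsf{Sel}(Y,S)$ consists of finite sets $\Omega_1,\dots,\Omega_m$, a chain $R$, and a lens $L:(\prod_q\Omega_q,R^m)\to(Y,S)$ such that
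$$\varepsilon=L_*\big(\operatorname{argmax}^R_{\Omega_1}\boxtimes\dots\boxtimes\operatorname{argmax}^R_{\Omega_m}\big).$$
We write $\operatorname{pl}\varepsilon$ for the least such $m$, or $\infty$ if there is none.

The lens is arbitrary, so the definition covers every way of building a finite arena from the operators of [6]. One can also read $(Y,S)$ as the parameters of an existing arena. A simulation is then a reparametrisation after which $m$ maximisers behave as $\varepsilon$ did.

**Example 2.** Let $T$ be a finite game tree without chance moves, with players $P$, leaves $Y$ and arbitrary information sets. For $k:Y\to\mathbb R^P$, let $\mathsf{Nash}_T(k)$ be the set of leaves reached by pure Nash equilibria for the payoffs $k$. The translation of [6] gives a $|P|$-player simulation of $\mathsf{Nash}_T$: its $\mathsf{get}$ plays out a profile, and its $\mathsf{put}$ hands back the payoff vector. When $T$ has perfect information, we similarly write $\mathsf{SPE}_T(k)$ for the set of leaves reached by pure subgame-perfect equilibria.

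## 3 The rank of a selection function

**Tests and cells.** At a given profile, a maximiser compares a quantity computed from the current move with quantities computed from rival moves. We record comparisons of this shape.

**Definition 3.** Fix $y\in Y$.

- A *test at $y$* consists of a chain $R$ and maps $f:S\to R$ and $g_z:S\to R$ for $z\ne y$. We identify it with the set of contexts $k$ such that $f(k(y))\ge g_z(k(z))$ for all $z\neq y$.
- A *box* is a set of contexts of the form $\prod_{z\in Y}B_z$, with $B_z\subseteq S$.
- An *$m$-cell at $y$* is the intersection of a box and $m$ tests at $y$.

For $E\subseteq S^Y$, let $\operatorname{rk}_yE$ be the least $m\ge0$ such that $E$ is a finite union of $m$-cells at $y$, or $\infty$ if there is none. The *rank* of $\varepsilon\in\mathsf{Sel}(Y,S)$ is
$$\operatorname{rk}\varepsilon=\max_{y\in Y}\operatorname{rk}_yE_y(\varepsilon),\qquad\text{where }E_y(\varepsilon)=\{k\mid y\in\varepsilon(k)\}.$$

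Every $m$-cell is an $(m+1)$-cell, since we can add a vacuous test.

**Example 4.** Rank can be much smaller than the number of inequalities in a definition. Let $Y=\{y,z\}$ and $S=\mathbb R^n$. The condition "$k_p(y)\ge k_p(z)$ for some $p$" is a union of $1$-cells. The condition $k(y)=k(z)$ is a conjunction of $2n$ real inequalities, but it is a $2$-cell: compare the two vectors lexicographically in both directions.

**Lemma 5.** *We have $\operatorname{rk}(L_*\varepsilon)\le\operatorname{rk}\varepsilon$ and $\operatorname{rk}(\varepsilon\boxtimes\eta)\le\operatorname{rk}\varepsilon+\operatorname{rk}\eta$. If $\varepsilon$ has an $m$-player simulation with $K$ strategy profiles, then each $E_y(\varepsilon)$ is a union of at most $K$ $m$-cells.*

*Proof.* The set $E_y(L_*\varepsilon)$ is the union, over all $x$ with $\mathsf{get}\,x=y$, of the preimages of $E_x(\varepsilon)$ under $k\mapsto k^L$. The preimage of a box is a box. The preimage of a test $(f,g)$ at $x$ is given by
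$$f(\mathsf{put}(x,k(y)))\ge g_{x'}(\mathsf{put}(x',k(\mathsf{get}\,x')))\qquad(x'\ne x).$$
The inequalities with $\mathsf{get}\,x'=y$ involve only $k(y)$, so they define a box. The others form a single test at $y$, with
$$f'(s)=f(\mathsf{put}(x,s)),\qquad g'_z(s)=\max_{\mathsf{get}\,x'=z}g_{x'}(\mathsf{put}(x',s)).$$
Thus the preimage of an $m$-cell is an $m$-cell, which proves the first claim.

Next, the preimage of an $m$-cell at $x$ under $k\mapsto\pi_1k(-,y)$ is an $m$-cell at $(x,y)$, and likewise for the second factor. An $m$-cell and an $m'$-cell intersect in an $(m+m')$-cell, which proves the second claim.

Finally, the contexts in which a given profile is selected by a Nash product of $m$ copies of argmax form one $m$-cell. Its preimage along the simulating lens is again one $m$-cell. ∎

**From cells to arenas.** For the converse, one player proposes a cell and anyone may challenge it. A parity game removes unwanted equilibria. Both devices are adapted from implementation theory [15, 16].

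**Theorem 6.** *Let $m\ge2$. A selection function has an $m$-player simulation if and only if its rank is at most $m$. Moreover,*
$$\operatorname{rk}\varepsilon\le\operatorname{pl}\varepsilon\le\max(2,\operatorname{rk}\varepsilon).$$

*Proof.* Lemma 5 gives necessity and the first inequality. Suppose $\operatorname{rk}\varepsilon\le m$. Decompose each $E_y(\varepsilon)$ into finitely many $m$-cells, and let $\mathcal K$ be the disjoint union of these families. Add an empty cell if $\mathcal K$ is empty. Each $c\in\mathcal K$ is a cell at some $y_c$, with box $\prod_zB_{c,z}$ and tests $(f_{c,q},g_{c,q,z})$ for $q=1,\dots,m$. Embed all their chains in a single chain, and adjoin new extreme elements $\bot$ and $\top$.

Choose a surjection $\lambda:\mathcal K\to\Lambda$ such that $y_c$ and the first test of $c$ depend only on the *label* $\lambda(c)$. The identity will do; we use another choice in Theorem 17.

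The *passive* strategies of player 1 are the cells, and those of player 2 are the labels. Every other player has one passive strategy. In addition, every player has the *challenges* $(z,b)\in Y\times\{0,1\}$. We define the move, and the rewards when the utility $s$ is returned, by cases.

1. *Nobody challenges.* Say players 1 and 2 play $c$ and $\ell$. The move is $y_c$. If $\lambda(c)=\ell$, each player $q$ receives $f_{c,q}(s)$. Otherwise all receive $\bot$.
2. *Only $q$ challenges*, with $(z,b)$. The move is $z$, and the other players receive $\bot$. If $q\ne1$, let $c$ be the cell played by player 1. If $q=1$, let $c$ be any cell whose label player 2 has played. The challenger receives $\top$ if $q=2$ and $s\notin B_{c,z}$. Otherwise the challenger receives $g_{c,q,z}(s)$, read as $\bot$ when $z=y_c$.
3. *Several players challenge.* The move is a fixed element of $Y$. The lowest-numbered challenger receives $\top$ if the challengers' bits have even sum, and $\bot$ otherwise. The other challengers receive the opposite value. Passive players receive $\bot$.

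In cases 2 and 3, some player receives $\bot$ while a different player is challenging. The former can obtain $\top$ by challenging with a suitable bit, so the profile is not an equilibrium. In case 1 with $\lambda(c)\ne\ell$, player 2 gains by playing $\lambda(c)$.

This leaves one profile for each cell $c$. A passive deviation from it yields either $\bot$ or, by the choice of $\lambda$, the same reward as before. In context $k$, no challenge is profitable exactly when $k$ lies in the box of $c$ and passes all its tests. So this profile is an equilibrium exactly when $k\in c$, and it plays $y_c$. ∎

If the chains of the tests embed in $\mathbb R$, the simulation can use real rewards: embed these chains in $(-1,1)$ and take $\bot=-1$, $\top=1$.

Finiteness of the strategy sets is essential. If infinitely many cells were allowed, the same construction applied to singleton boxes would simulate every selection function with two players.

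## 4 Rank and the Nash product

A player in a simulation of $\varepsilon\boxtimes\eta$ can check conditions from both factors, and can divide their attention differently in different contexts. We show that this never lowers the rank. The first step is a compactness property.

**Lemma 7.** *Let $E\subseteq S^Y$. Suppose every finite subset of $E$ is covered by $K$ $d$-cells at $y$, each contained in $E$. Then $E$ is a union of $K$ $d$-cells at $y$.*

*Proof.* Let $I$ be the set of finite subsets of $E$. Take an ultrafilter $\mathcal U$ on $I$ containing $\{i\mid k\in i\}$ for every $k\in E$. For each $i\in I$, choose cells $c_{i,1},\dots,c_{i,K}\subseteq E$ covering $i$, and put
$$c_j=\{k\mid \{i\mid k\in c_{i,j}\}\in\mathcal U\}.$$
Each $c_j$ is contained in $E$. The $c_j$ cover $E$ because $\mathcal U$ is an ultrafilter and $K$ is finite.

Membership in $c_{i,j}$ is a conjunction of a fixed finite number of conditions, of the forms $k(z)\in B_{i,z}$ and $f_i(k(y))\ge g_{i,z}(k(z))$. Hence $k\in c_j$ exactly when each condition holds for $\mathcal U$-almost all $i$. The conditions of the first form then define a box. Those of the second form define $d$ tests, each with values in an ultraproduct of chains, which is a chain. ∎

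Call $\varepsilon$ *inhabited* if $\varepsilon(k)\neq\emptyset$ for some $k$.

**Theorem 8.** *If $\varepsilon\in\mathsf{Sel}(X,S)$ and $\eta\in\mathsf{Sel}(Y,S')$ are inhabited, then in $\mathbb N\cup\{\infty\}$,*
$$\operatorname{rk}(\varepsilon\boxtimes\eta)=\operatorname{rk}\varepsilon+\operatorname{rk}\eta.$$

*Proof.* Lemma 5 gives one inequality. For the other, suppose $\operatorname{rk}(\varepsilon\boxtimes\eta)=m<\infty$. Fix $x$ and $y$ such that $E=E_x(\varepsilon)$ and $F=E_y(\eta)$ are non-empty. It suffices to show that $\operatorname{rk}_xE+\operatorname{rk}_yF\le m$.

Fix $s_0\in S$ and $s'_0\in S'$. For $a\in S^X$ and $b\in S'^Y$, define a context $a*b$ on $X\times Y$ by
$$(x,y)\mapsto(a(x),b(y)),\quad (x',y)\mapsto(a(x'),s_0'),\quad (x,y')\mapsto(s_0,b(y')),\quad (x',y')\mapsto(s_0,s_0'),$$
where $x'\ne x$ and $y'\ne y$. Then $a*b\in E_{(x,y)}(\varepsilon\boxtimes\eta)$ exactly when $(a,b)\in E\times F$.

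Write $E_{(x,y)}(\varepsilon\boxtimes\eta)$ as a union of $K$ $m$-cells. For each such cell $c$, the condition $a*b\in c$ takes the form
$$(a(x),b(y))\in B,\qquad a\in B',\qquad b\in B'',\tag{1}$$
$$f_q(a(x),b(y))\ge\max\big(G_q(a),H_q(b)\big)\qquad(q=1,\dots,m).\tag{2}$$
Here $B'$ and $B''$ are boxes, and
$$G_q(a)=\max_{x'\ne x}g_{q,(x',y)}(a(x'),s_0'),\qquad H_q(b)=\max_{y'\ne y}g_{q,(x,y')}(s_0,b(y')).$$
All conditions involving the constant entries have been absorbed into $B\subseteq S\times S'$.

We now sort the tests by which factor supplies the larger value. Abbreviate $f_q(a(x),b(y))$ to $f_q$. For $J\subseteq\{1,\dots,m\}$, let $Z_{c,J}$ be the set of pairs $(a,b)$ satisfying (1) and
$$f_q\ge G_q(a)\ge H_q(b)\quad(q\in J),\qquad f_q\ge H_q(b)\ge G_q(a)\quad(q\notin J).$$
These $2^mK$ sets have union $E\times F$.

*Claim. For fixed $b$, the section $\{a\mid(a,b)\in Z_{c,J}\}$ lies in a $|J|$-cell at $x$ contained in $E$. For fixed $a$, the section $\{b\mid(a,b)\in Z_{c,J}\}$ lies in an $(m-|J|)$-cell at $y$ contained in $F$.*

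Fix $b$. For each $q\in J$, replace the requirement $G_q(a)\ge H_q(b)$ by $f_q\ge H_q(b)$. This can only enlarge the section. The new conditions still imply (1) and (2), so they imply $a\in E$. Since $b$ is fixed, the conditions (1), $f_q\ge H_q(b)$ and $H_q(b)\ge G_q(a)$ all define boxes in $a$. What remains is $f_q\ge G_q(a)$ for $q\in J$, and these are $|J|$ tests at $x$. The second statement is symmetric, so the claim holds.

Taking sections at any $b\in F$ shows that $d=\operatorname{rk}_xE$ is at most $m$. If $d\ge1$, Lemma 7 gives a finite set $E_0\subseteq E$ that cannot be covered by $2^mK$ $(d-1)$-cells contained in $E$. If $d=0$, let $E_0$ be any singleton in $E$.

Let $b\in F$. By the claim, the sections at $b$ of the sets $Z_{c,J}$ with $|J|<d$ do not cover $E_0$. Hence $(a,b)\in Z_{c,J}$ for some $a\in E_0$, some $c$ and some $J$ with $|J|\ge d$.

So $F$ is covered by the sections, at the points of $E_0$, of the sets $Z_{c,J}$ with $|J|\ge d$. There are finitely many of these sections, and each lies in an $(m-d)$-cell contained in $F$. Therefore $\operatorname{rk}_yF\le m-d$. ∎

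Combining Theorems 6 and 8 describes rank without reference to cells.

**Corollary 9.** *If $\varepsilon$ is inhabited, then $\operatorname{rk}\varepsilon=\lim_{j\to\infty}\operatorname{pl}(\varepsilon^{\boxtimes j})/j$. If $\varepsilon$ and $\eta$ both have rank at least two, then $\operatorname{pl}(\varepsilon\boxtimes\eta)=\operatorname{pl}\varepsilon+\operatorname{pl}\eta$.* ∎

## 5 Ordinal rules and extensive form games

In this section $S=\mathbb R^P$ and $n=|P|$. We call the elements of $P$ *agents*, to distinguish them from the players of a simulation.

Two contexts are *order-isomorphic* if each agent ranks $Y$ in the same way in both. A selection function is *ordinal* if it takes equal values on order-isomorphic contexts. It is *centred* if, for each $y$, whether $y\in\varepsilon(k)$ depends only on the family $(\operatorname{sgn}(k(y)-k(z)))_{z\in Y}$. A test is *ordinal* if the truth of $f(s)\ge g_z(t)$ depends only on $z$ and $\operatorname{sgn}(s-t)$.

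**Ordinal tests suffice.** A simulation may apply arbitrary functions to the payoff vectors. For ordinal rules, Ramsey theory removes this freedom. The next two lemmas are in the spirit of Fishburn and Graham's theorem on lexicographic orders [8] and of Wilson's form of Arrow's theorem [18].

We use the product Ramsey theorem [11, §5.1]: for all $n,h,r$ there is an $N$ such that every $r$-colouring of $\binom{[N]}2^n$ is constant on $\prod_p\binom{H_p}2$ for some $h$-element sets $H_1,\dots,H_n\subseteq[N]$.

**Lemma 10.** *If $\varepsilon$ is ordinal and $\operatorname{rk}\varepsilon\le m$, then each $E_y(\varepsilon)$ is a finite union of intersections of $m$ ordinal tests.*

*Proof.* Fix a finite decomposition of $E_y(\varepsilon)$ into $m$-cells. An element of $\binom{[N]}2^P$ spans a cube in $\mathbb R^P$, with corners indexed by $\{0,1\}^P$. Colour it by recording which corners lie in each set $B_z$ of the decomposition, and which ordered pairs of corners $(s,t)$ satisfy each inequality $f(s)\ge g_z(t)$. The number of colours does not depend on $N$.

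Take homogeneous sets $H_p$ of size $\max(4,|Y|)+1$. Delete the largest element of each, and let $G$ be the product of what remains. Any $s,t\in G$ are corners of a homogeneous cube, in positions determined by $\operatorname{sgn}(s-t)$: where $s_p=t_p$, use the deleted element as the other endpoint. Hence each $B_z$ contains $G$ or misses it. Also, for each test there are sets $\Phi_z$ of sign vectors such that
$$f(s)\ge g_z(t)\iff\operatorname{sgn}(s-t)\in\Phi_z\qquad(s,t\in G).$$

We extend this test from $G$ to an ordinal test on $\mathbb R^P$. For $s\in\mathbb R^P$, put
$$W(s)=\{(z,t)\in(Y\setminus\{y\})\times\mathbb R^P\mid\operatorname{sgn}(s-t)\in\Phi_z\}.$$
These sets are nested. Otherwise, take $(z,t)\in W(s)\setminus W(s')$ and $(z',t')\in W(s')\setminus W(s)$. Move $s,s',t,t'$ into $G$, preserving the order in each coordinate. This gives the contradiction
$$f(s)\ge g_z(t)>f(s')\ge g_{z'}(t')>f(s).$$
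It follows that the intersections of families of sets $W(s)$ form a chain under inclusion, where the empty family gives the whole ambient set. Let $f'(s)=W(s)$, and let $g'_z(t)$ be the intersection of all the $W(s)$ containing $(z,t)$. Then $f'(s)\supseteq g'_z(t)$ exactly when $\operatorname{sgn}(s-t)\in\Phi_z$, so $(f',g')$ is an ordinal test.

Discard the cells whose boxes miss $G^Y$. In the others, drop the box and replace each test by its extension. The resulting union agrees with $E_y(\varepsilon)$ on $G^Y$. Both sets are invariant under order-isomorphism, and every context is order-isomorphic to one in $G^Y$. So they are equal. ∎

Call a pair $(s,t)$ *tie-free* if $s_p\ne t_p$ for all $p$.

**Lemma 11.** *Every ordinal test has a* dictator $(p,\sigma)\in P\times\{+,-\}$ *in the following sense. For each $z$, on tie-free pairs the inequality $f(s)\ge g_z(t)$ holds always, never, or exactly when $\operatorname{sgn}(s_p-t_p)=\sigma$.*

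*Proof.* Let $\Phi_z$ be the set of sign vectors for which the inequality holds. Call $(p,\sigma)$ *pivotal* if, for some $z$, there are $\alpha,\beta\in\{+,-\}^P$ differing only at $p$, with $\alpha_p=\sigma$, $\alpha\in\Phi_z$ and $\beta\notin\Phi_z$.

Suppose $(p,\sigma)$ is pivotal and $\operatorname{sgn}(s_p-s'_p)=\sigma$. Choose $t_p$ strictly between $s_p$ and $s'_p$. Choose each other coordinate of $t$ below or above those of both $s$ and $s'$, as $\alpha$ requires. Then $\operatorname{sgn}(s-t)=\alpha$ and $\operatorname{sgn}(s'-t)=\beta$, so $f(s)\ge g_z(t)>f(s')$.

If a different pair $(p',\sigma')$ were also pivotal, we could choose $s,s'$ to satisfy $\operatorname{sgn}(s'_{p'}-s_{p'})=\sigma'$ as well, and obtain $f(s')>f(s)$. So at most one pair is pivotal. That pair is a dictator, since membership in $\Phi_z$ is unchanged by flipping any other coordinate. If no pair is pivotal, every pair is a dictator. ∎

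**Monotone rules.** Following Maskin [15], call $\varepsilon$ *monotone* if $y\in\varepsilon(k)$ implies $y\in\varepsilon(k')$ whenever
$$k_p(y)\ge k_p(z)\implies k'_p(y)\ge k'_p(z)\qquad\text{for all }p,z.$$
Monotone selection functions are centred, and hence ordinal.

Say that $J\subseteq P$ *certifies* $y$ at $k$ if $y\in\varepsilon(k')$ for every $k'$ with $k'_p=k_p$ for all $p\in J$. Let $\operatorname{cert}\varepsilon$ be the least $d$ such that, whenever $y\in\varepsilon(k)$, some set of at most $d$ agents certifies $y$ at $k$. This is one-sided certificate complexity [4], with each agent's preferences as one variable.

**Theorem 12.** *Let $\varepsilon\in\mathsf{Sel}(Y,\mathbb R^P)$ be ordinal.*

1. *The rank of $\varepsilon$ is finite if and only if $\varepsilon$ is centred. In that case it is at most $2n$, and this bound is attained by a rule with $|Y|=3$.*
2. *If $\varepsilon$ is monotone, then $\operatorname{rk}\varepsilon=\operatorname{cert}\varepsilon$, and $\varepsilon$ has a simulation with $\max(2,\operatorname{cert}\varepsilon)$ players and real rewards.*

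*Proof.* (1) If the rank is finite, then $\varepsilon$ is centred by Lemma 10. For the converse, it suffices to show that prescribing all the vectors $\operatorname{sgn}(k(y)-k(z))$ defines a $2n$-cell.

For each $p$, use the lexicographic chain $\mathbb R\times\{0,1\}$ with a least element adjoined. Put $f(s)=(s_p,0)$. Let $g_z(t)$ be $(t_p,1)$, $(t_p,0)$ or the least element, according as the prescribed sign of $k_p(y)-k_p(z)$ is $+$, $0$ or $-$. Add a second test, built in the same way with all payoffs and signs negated. These two tests enforce exactly the prescribed signs for $p$.

For sharpness, let $Y=\{y,z,z'\}$. Select $y$ when $k_p(z)<k_p(y)<k_p(z')$ for all $p$, and select nothing otherwise. Consider a non-empty intersection of ordinal tests inside $E_y(\varepsilon)$, and choose a dictator for each test. If $(p,+)$ were not among them, we could raise $k_p(z)$ above $k_p(y)$ and still pass all the tests. If $(p,-)$ were not among them, we could similarly lower $k_p(z')$ below $k_p(y)$. So there are at least $2n$ tests, and Lemma 10 gives rank at least $2n$.

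(2) Suppose $J$ certifies $y$ at $k$. Let $U$ be the set of contexts $k'$ such that $k'_p(y)\ge k'_p(z)$ whenever $p\in J$ and $k_p(y)\ge k_p(z)$. This is a $|J|$-cell containing $k$, with tests valued in $\mathbb R\cup\{-\infty\}$. Given $k'\in U$, the context that agrees with $k$ on $J$ and with $k'$ elsewhere selects $y$. By monotonicity, so does $k'$. Thus $U\subseteq E_y(\varepsilon)$. Only finitely many sets $U$ arise, so $\operatorname{rk}\varepsilon\le\operatorname{cert}\varepsilon$. Theorem 6 and the remark after it give the simulation.

Conversely, let $m=\operatorname{rk}\varepsilon$ and fix $y$. For any context $k$, let $k^+$ be obtained by adding to each coordinate of $k(y)$ a positive number smaller than every non-zero $|k_p(y)-k_p(z)|$. All pairs $(k^+(y),k^+(z))$ with $z\ne y$ are tie-free. Monotonicity, applied in both directions, shows that $y\in\varepsilon(k)$ if and only if $y\in\varepsilon(k^+)$.

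Now let $y\in\varepsilon(k)$. By Lemma 10, $k^+$ lies in an intersection of $m$ ordinal tests contained in $E_y(\varepsilon)$. Choose a dictator for each, and let $J$ be the set of agents that occur. If $k'$ agrees with $k$ on $J$, then $k'^+$ passes the same tests by Lemma 11, so $y\in\varepsilon(k')$. Hence $J$ certifies $y$ at $k$, and $|J|\le m$. ∎

**Example 13.** Given two options, select those that at least half of the $n$ agents weakly prefer. This rule is monotone, and a set certifies an option exactly when it contains at least $\lceil n/2\rceil$ of its supporters. So majority voting has rank $\lceil n/2\rceil$.

**Extensive form games.** An agent *has a choice* at a node if they own it and it has at least two moves. A leaf is *reachable* if some strategy profile leads to it.

**Corollary 14.** *For every tree $T$ as in Example 2, the rank of $\mathsf{Nash}_T$ is the largest number of agents who have a choice on the path to a single reachable leaf.*

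*Proof.* An equilibrium with outcome $y$ remains an equilibrium when $y$ falls in nobody's ranking, so $\mathsf{Nash}_T$ is monotone. Let $J_y$ be the set of agents who have a choice on the path to $y$. No other agent can change the outcome of a profile leading to $y$. Hence $J_y$ certifies $y$ whenever $y$ is selected, and only reachable leaves are ever selected.

The zero context selects every reachable $y$. If $p\in J_y$ and we lower $k_p(y)$ to $-1$, then $p$ can profitably deviate from every profile leading to $y$. So every set certifying $y$ at the zero context contains $J_y$. Now apply Theorem 12(2). ∎

In particular, Nash equilibrium in a normal form with $n$ agents, each having at least two actions, has rank $n$. A tree can need far fewer players than it has agents. If a chair picks any two of $n$ colleagues, who then each make a binary choice, then three players suffice for every $n$. This holds although every two agents meet on some path.

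**Corollary 15.** *Let $T$ be a perfect information tree in which at least two agents have a choice. Then $\mathsf{SPE}_T$ has no simulation, with any number of players.*

*Proof.* The rule is ordinal, so by Theorems 6 and 12(1) it suffices to show that it is not centred. Contract all nodes with only one move. Let $p$ own the root, and let $v$ be a node of least depth owned by another agent. Choose leaves $z,z'$ below different children of $v$. Choose a leaf $y$ in a branch of the root that does not contain $v$. Define two contexts $k$ and $k'$ as follows.

| | $y$ | $z$ | $z'$ | other leaves |
|---|---|---|---|---|
| agent $p$, in both contexts | $1$ | $0$ | $2$ | $-1$ |
| every other agent, in $k$ | $3$ | $2$ | $1$ | $0$ |
| every other agent, in $k'$ | $3$ | $1$ | $2$ | $0$ |

In a subtree containing exactly one of $y,z,z'$, that leaf is everyone's strict favourite, so it is the only subgame-perfect outcome. The outcome at $v$ is therefore $z$ under $k$ and $z'$ under $k'$. All proper ancestors of $v$ belong to $p$, so this outcome is passed up to the root, where $p$ compares it with $y$. Hence $\mathsf{SPE}_T(k)=\{y\}$ and $\mathsf{SPE}_T(k')=\{z'\}$. Yet every comparison between $y$ and another leaf is the same in $k$ and $k'$. ∎

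Subgame perfection can be expressed in open games by changing the equilibrium predicate, as in [10]. Corollary 15 shows that, with real payoffs and finite strategy sets, no change to the arena and its set of maximising players can replace this step.

## 6 Coalitions and finite sets of payoffs

Throughout this section, $Y=\prod_{p\in P}A_p$ with every $|A_p|\ge2$, and $n=|P|$.

**Coalitions that add their rewards.** In [6], a coalition is modelled by regrouping its members and summing their rewards. Regrouping handles a partition of the agents. We ask what is needed when coalitions overlap.

For $C\subseteq P$, write $\ell_C(s)=\sum_{p\in C}s_p$. Given a family $\mathcal C$ of non-empty subsets of $P$, define $\varepsilon_{\mathcal C}\in\mathsf{Sel}(Y,\mathbb R^P)$ by
$$y\in\varepsilon_{\mathcal C}(k)\iff \ell_C(k(y))\ge\ell_C(k(z))\text{ for all }C\in\mathcal C\text{ and all }z\text{ agreeing with }y\text{ outside }C.$$
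All these sums are determined by $n$ numbers, so one might expect about $n$ players to suffice. In fact each coalition needs its own.

**Theorem 16.** *The rank of $\varepsilon_{\mathcal C}$ is $|\mathcal C|$. In particular, for $n\ge2$, stability against all non-empty coalitions needs exactly $2^n-1$ players.*

*Proof.* Put $M=|\mathcal C|$. Each $E_y(\varepsilon_{\mathcal C})$ is an $M$-cell by definition. Fix $y$, and suppose that this set is a union of $K$ $m$-cells with $m<M$. Let $w=2KM^3n^2$, and let $N$ be a multiple of $w$ with $N>2Kw^{mM}$.

For $C\in\mathcal C$, choose $z_C\in Y$ differing from $y$ exactly on $C$. For $a\in[nN]$, let $t_C(a)\in\mathbb R^P$ have coordinates $a/|C|$ on $C$ and $-nN$ elsewhere. Given $s\in[N]^P$ and $\theta\in[nN]^{\mathcal C}$, consider the context with value $s$ at $y$, value $t_C(\theta_C)$ at each $z_C$, and value $0$ elsewhere.

Only coalitions containing $C$ can deviate to $z_C$, and those strictly containing $C$ have a negative total there. So this context selects $y$ exactly when
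$$\ell_C(s)\ge\theta_C\quad\text{for all }C\in\mathcal C.\tag{3}$$
Let $k_s$ be the context with $\theta_C=\ell_C(s)$ for all $C$. It selects $y$, so it lies in one of the cells.

For the $q$-th test of each cell $c$, put $\gamma_{c,q}(C,a)=g_{c,q,z_C}(t_C(a))$. List $\mathcal C\times[nN]$ in an order along which $\gamma_{c,q}$ is non-decreasing. Cut this list into $w$ consecutive *blocks*, each of size $MnN/w$. Call $s$ *bad* if, for some $c$ and $q$, two of the $M$ elements $(C,\ell_C(s))$ lie in the same block.

For $C\ne D$, the functionals $\ell_C$ and $\ell_D$ are linearly independent. Prescribing both their values therefore leaves at most $N^{n-2}$ points of $[N]^P$. So the number of bad points is at most
$$Km\cdot w\,(MnN/w)^2\cdot N^{n-2}\le N^n/2.$$

Give each remaining point $s$ a *type*. It consists of a cell $c$ containing $k_s$, together with the block of $(C,\ell_C(s))$ for every $C$ and every test of $c$. There are at most $Kw^{mM}$ types. By the choice of $N$, some type is shared by a set $A$ of more than $N^{n-1}$ points. In particular, no $\ell_C$ is constant on $A$.

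Let $c$ be the cell of this type. For each test $q$, the type assigns distinct blocks to the coalitions; let $C_q$ be the coalition whose block comes last. Since $m<M$, some $D\in\mathcal C$ differs from every $C_q$. Choose $s,s'\in A$ with $\ell_D(s')>\ell_D(s)$. As they have the same type, for every $q$ we have
$$\gamma_{c,q}(D,\ell_D(s'))\le\gamma_{c,q}(C_q,\ell_{C_q}(s))\le f_{c,q}(s).$$
Replace the value of $k_s$ at $z_D$ by that of $k_{s'}$. The new context passes every test of $c$, by the last display. It lies in the box of $c$, because $k_s$ and $k_{s'}$ both do. So it selects $y$, contradicting (3).

The final statement follows from Theorem 6. ∎

The exponential cost comes from adding the rewards. In Aumann's strong equilibrium [1], a deviation must strictly benefit every member of the coalition. That rule is monotone, so its rank is at most $n$ by Theorem 12.

**Finitely many payoff levels.** When the set of utilities is finite, every selection function has rank zero, and two players suffice. The obstruction then appears in the size of the arena. Let $\mathsf{Nash}_N\in\mathsf{Sel}(Y,[N]^P)$ be the Nash product of the selection functions $\operatorname{argmax}_{A_p}^{[N]}$. The lower bound below is a counting argument in the style of sample compression [14].

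**Theorem 17.** *Let $2\le m\le n$. The least number of strategy profiles in an $m$-player simulation of $\mathsf{Nash}_N$ lies between $n^{-m}N^{n-m}$ and $(3|Y|)^mN^{n-m}$.*

*Proof.* Fix $y$, and choose $z_p$ differing from $y$ exactly at $p$. Let $e_p$ be the $p$-th unit vector. For $s\in[N]^P$, let $k_s$ have value $s$ at $y$, value $s_pe_p$ at each $z_p$, and value $0$ elsewhere. All $N^n$ of these contexts select $y$.

Consider an $m$-cell $c\subseteq E_y(\mathsf{Nash}_N)$. For each $k_s\in c$ and each test $q$, choose an agent $p$ maximising $g_{q,z_p}(s_pe_p)$, and record the pair $(p,s_p)$. There are at most $(nN)^m$ possible records.

Suppose $k_s,k_{s'}\in c$ have the same record. Then for every $q$,
$$\max_pg_{q,z_p}(s'_pe_p)=\max_pg_{q,z_p}(s_pe_p)\le f_q(s).$$
So $k_{s'}$ stays in $c$ when its value at $y$ is replaced by $s$. Since $y$ is then an equilibrium, $s_p\ge s'_p$ for all $p$. By symmetry $s=s'$. Thus each cell contains at most $(nN)^m$ of the contexts $k_s$, and Lemma 5 gives the lower bound.

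For the upper bound, let $P=\{1,\dots,n\}$. Use one cell for each $y\in Y$ and each $(\theta_{m+1},\dots,\theta_n)\in[N]^{n-m}$. For $q\le m$, its $q$-th test says that agent $q$ has no profitable deviation from $y$. For each $p>m$, its box requires $k_p(y)=\theta_p$, and $k_p(z)\le\theta_p$ whenever $z$ differs from $y$ only at $p$.

Apply the construction of Theorem 6, labelling each cell by its $y$. Player 1 has $|Y|N^{n-m}+2|Y|$ strategies, and every other player has at most $3|Y|$. ∎

## 7 Concluding remarks and future work

The equilibrium moves of an open game with agency determine a numerical invariant that cannot increase along a lens and that adds under the Nash product of inhabited selection functions. When it is at least two, it is exactly the number of maximising players needed to produce those moves with finite strategy sets. It separates Nash equilibrium from stability against reward-summing coalitions, and both from subgame perfection.

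Several questions remain. All our lower bounds apply to players with real rewards, and real rewards also suffice for the upper bounds in Theorems 12(2), 16 and 17. Lemma 7, however, uses arbitrary chains, and we do not know whether the rank defined with real-valued tests alone is additive. It would also be good to have a formula for the rank of any selection function defined by linear inequalities, extending Theorems 12 and 16.

Finally, Lemma 5 relies on each profile consulting the context at a single move. With chance moves and expected utility, one reward can depend on many moves at once. Counting players in that setting requires a different argument.
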